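# Genuinely Polynomial Minimum Cost Flow Algorithms That Adapt to the Starting Solution

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimum cost flow problem on n vertices and m arcs with arbitrary real data. The network is assumed to contain the usual artificial arcs and no negative circuit of uncapacitated arcs. Let π\* be its least optimal price vector. We give two randomized algorithms, both of which always return an optimal flow.

The first starts from any spanning tree. It takes $(k+1)m^{1+o(1)}$ expected arithmetic steps, where k is the number of tree arcs that are not tight at π\*. If the optimal prices are unique, every simplex rule needs at least k pivots from that tree.

The second is for uncapacitated networks and starts from any prices. It takes $(m+n\kappa)^{1+o(1)}$ expected steps, where κ is the number of starting prices that differ from π\*. It therefore solves dense uncapacitated problems in $n^{2+o(1)}$ expected steps.

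Key words: network flow, strongly polynomial algorithm, reoptimization, random sampling.

## Introduction

Our subject is the problem

$$\text{Minimize } cx \quad\text{subject to}\quad Ax=b,\quad 0\le x\le u \tag{1}$$

on a directed graph G = (V,E), with V = {0,…,n−1} and $m=|E|\le n^{O(1)}$. Here $(Ax)_v$ is the net inflow at v, the entries of b sum to zero, and capacities may be infinite. We make two assumptions.

A1. Every vertex v ≠ 0 has uncapacitated *artificial* arcs (0,v) and (v,0).

A2. No directed circuit of uncapacitated arcs has negative cost.

A price vector π always has π₀ = 0. The *reduced cost* of e = (v,v′) is $s_e(\pi)=c_e+\pi_v-\pi_{v'}$, and e is *tight* if this is zero. Among the optimal price vectors there is a componentwise least one, π\*. It is the only one when (1) has a nondegenerate optimal basis.

Orlin (1984) solved the uncapacitated problem in O(n² log n (m + n log n)) steps, both by scaling and by a dual simplex method. We replace this bound with two bounds that measure how far the start is from the optimum.

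* **Theorem 2.** Given a spanning tree of which k arcs are not tight at π\*, problem (1) can be solved in $(k+1)m^{1+o(1)}$ expected steps.
* **Theorem 3.** If all capacities are infinite, then given prices of which κ differ from π\*, problem (1) can be solved in $(m+n\kappa)^{1+o(1)}$ expected steps.

The start need not be primal or dual feasible, and its errors may have any size. Neither k nor κ has to be known. Both are less than n, so the worst cases are $nm^{1+o(1)}$ and $(m+n^2)^{1+o(1)}$.

Real numbers are only added, subtracted, compared, and multiplied or divided by integers of O(log n) bits. On rational input all numbers keep polynomial length.

The algorithms are not simplex methods, and we prove no new bound on the number of pivots. For m = O(n) our worst case is no better than the published one, and the gain comes only from a good start. We have not been able to extend Theorem 3 to capacitated networks.

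## 1. Background

Edmonds and Karp (1972) gave the first polynomial algorithm for (1), and Tardos (1985) the first genuinely polynomial one. Galil and Tardos (1988) solved the capacitated problem with O(n² log n) shortest path computations. The best published genuinely polynomial bounds that we know are those of Orlin (1993). They are O(n log n (m + n log n)) without capacities and O(m log n (m + n log n)) with them. Both of our worst cases are polynomially smaller when $m\ge n^{1+\delta}$ for a fixed δ > 0. The dual simplex bounds were improved by Orlin, Plotkin and Tardos (1993) and by Armstrong and Jin (1997).

For integer data of polynomial size, Chen et al. (2022) reached $m^{1+o(1)}$ time, and a recent preprint (arXiv:2612.21496) reaches nearly linear time. These bounds grow with the length of the numbers. For real data, Dadush et al. (2025) obtained faster maximum flow algorithms on structured networks, and Hair et al. (2026) treat shortest paths with negative lengths.

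Starting from predicted prices has been studied by Dinitz et al. (2021), by Chen, Silwal, Vakilian and Zhang (2022), and by Sakaue and Oki (2022). That work concerns integer data.

Section 2 treats small integer costs with real demands. Section 3 turns this into a routine that improves any price vector, and proves Theorem 2. Section 4 shows how to guess many price differences with few mistakes. Section 5 uses these guesses to remove arcs, and proves Theorem 3. "With high probability" means with failure probability $n^{-C}$, for a constant C of our choice.

## 2. Small Integer Costs and Real Demands

In this section all capacities are infinite and the costs are integers. The numbers n, m and |cₑ| are at most an integer $U=m^{O(1)}$. The demands are real.

### Tools

We use three published results, all deterministic. Here $\gamma=\exp(O(\log^{0.999}m))$, and all data are polynomially bounded.

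FACT 1 (van den Brand et al. 2023). With integer data, an optimal flow and optimal prices for (1) can be found in $m^{1+o(1)}$ steps.

Give each edge a length ℓₑ > 0 and a gradient gₑ. A walk Z may traverse edges in either direction. Its length ℓ(Z) adds the lengths of its traversals. Its gradient g(Z) counts backward traversals negatively.

FACT 2 (Chen et al. 2024, Section 3). Under edge insertions, deletions and updates, one can maintain a closed walk Z with g(Z)/ℓ(Z) ≤ ρ\*/γ, where ρ\* ≤ 0 is the minimum ratio. Initialization takes mγ steps and an update takes γ amortized steps. The walk consists of at most γ edges and γ paths of an explicitly maintained forest made of copies of edges of the graph.

With dynamic trees (Sleator and Tarjan 1983), we can evaluate g(Z) and ℓ(Z) in $m^{o(1)}$ steps. In the same time we can sample a traversal of Z in proportion to its length.

FACT 3 (Kyng, Meierhans and Probst Gutenberg 2024, Theorem 1.1 and Section 4.3). For an undirected graph whose edges and terminals change, one can maintain a graph H on a subset of its vertices with these properties.

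* H contains the terminals and has at most γ(1 + number of terminals) edges.
* Each edge of H is at least as long as the true distance between its ends.
* Distances between terminals in H are at most γ times the true ones.

Initialization takes mγ steps, and each change takes γ steps.

### The Algorithm

The algorithm keeps a guess ℓₑ of each optimal reduced cost, initially 3U. The gradient is gₑ = cₑ − ℓₑ. Put

$$Y=U^{15},\qquad P=200U^2Y,\qquad \ell_0=1/(U^2P).$$

When ℓₑ falls to 1/Y or less, the arc is *frozen*. From then on ℓₑ = ℓ₀ and gₑ = cₑ. Let F be the set of frozen arcs.

A parameter η is fixed below. For ω ≥ ℓ(Z), the operation PUSH(Z,ω) selects at most one traversal of Z, a traversal of e having probability ℓₑ/ω. If e is an unfrozen arc, it divides ℓₑ by 1+η for a forward traversal and by 1−η for a backward one. The result is rounded up to a multiple of ℓ₀ and capped at 3U.

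The work is divided into *phases*. At the start of a phase, let Δ be the largest |b(C)| over the components C of (V,F). If Δ = 0, the algorithm stops. Otherwise put the demand Pb(C)/Δ on one vertex of each C, and call this vector β′. Round it toward zero and correct its largest entry so that the sum is zero. The result β satisfies ‖β−β′‖₁ ≤ 2n. Let $n_\beta$ be the size of its support. The phase ends as soon as every current component has |b(C)| ≤ Δ/2.

At most 2n sets are ever components, and each contributes to β in at most 1 + log₂P phases. So the $n_\beta$ sum to at most a number S = O(n log U). A heap of components supplies each β in $n_\beta\log^{O(1)}U$ steps.

Let OPT be the least value of Σℓₑ|yₑ| over flows y, of either sign, with Ay = β. We approximate such a flow in layers. Put

$$J=\lceil\log\log m\rceil,\qquad r=\lceil m^{1/J}\rceil,\qquad p_i=\max(1/n_\beta,\ r^{i-J})\quad(0\le i\le J).$$

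Layer i is a flow yᵢ on a graph Hᵢ maintained by Fact 3. An edge that leaves Hᵢ is dropped from yᵢ. Write y for all the layers together, and ‖y‖ for $\sum_f\ell_f|y_f|$.

ALGORITHM 1. "One Phase"

```
while the phase has not ended do
  if the walk Z of Fact 2 has g(Z) <= -(q/γ)ℓ(Z) then PUSH(Z, ℓ(Z))
  else begin                                        (a "path step")
    draw j with Pr[j <= i] = p_i;
      (take j = 0 in the first path step of the phase)
    discard layers j,...,J;
    let d be β minus the net inflow of the remaining layers;
    make the support of d the terminal set of H_j;
    let y_j be a shortest flow in H_j with net inflow d (Fact 1);
    draw an edge f of y with probability ℓ_f |y_f| / ||y||;
    push along f
  end
```

Suppose f carries flow from v to v′. To push along f, we use a second copy of Fact 2 in which all gradients are zero. Insert a temporary edge (v′,v) of length $\ell_f$ and gradient −1. The minimum ratio is then at most $-1/(2\ell_f)$. So the returned walk Z uses the temporary edge a net number z ≥ 1 of times, and $\ell(Z)\le2\gamma z\ell_f$. The rest of Z carries z units from v to v′. Call PUSH($Z,2\gamma z\ell_f$) and delete the temporary edge.

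As shown in Lemma 1, OPT ≥ 1 during a phase. Also $\mathrm{OPT}\le U^{O(1)}$. So the *class* $\lfloor\log_r\mathrm{OPT}\rfloor$ lies between 0 and some B = O(J). We set

$$N=8\gamma r(1+\gamma)^{J+1},\quad D=(J+2)^{B+2},\quad q=\frac1{4ND},\quad \eta=\frac q{4\gamma}.$$

All of N, D, 1/q and 1/η are $m^{o(1)}$.

Ratio steps for a barrier function, and rebuilding by layers, come from Chen et al. (2022). Freezing follows the contraction rule of Chen et al. (2024). The phases follow Orlin (1993). Updating sampled edges of a path is an idea of Bernstein, Probst Gutenberg and Saranurak (2021).

### Analysis

Average at most m integral optimal price vectors to obtain an optimal π° with the following property: each arc is either tight at every optimum or has $s_e(\pi^\circ)\ge1/m$. Freezing an arc of the second kind is an *error*. We analyze the run up to its first error.

LEMMA 1. At every path step there are prices π such that

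(i) $|g_e+\pi_v-\pi_{v'}|\le q\ell_e$ for each arc e = (v,v′);

(ii) β(π°−π) ≥ OPT/4.

PROOF. Every closed walk has ratio greater than −q. So the weights ±gₑ + qℓₑ admit no negative circuit, and shortest distances give (i). Hence $s_e(\pi)\ge\ell_e/2$ on unfrozen arcs and $|s_e(\pi)|\le\ell_0$ on frozen arcs. By A1, $\|\pi^\circ-\pi\|_\infty\le2U+1$.

Contract the components present at the start of the phase, and decompose an optimal flow into paths and circuits. Discard the circuits. Scale the paths by P/Δ and complete them with frozen arcs. This routes β′ on simple paths of total value at most nP. All their arcs are tight at π°, and unfrozen arcs are used only forward.

Along each traversal, π°−π increases by $\pm s_e(\pi)\ge\ell_e/2-2\ell_0$. Thus β′(π°−π) is at least half the optimal length for β′, minus $2n^2P\ell_0\le2$. Passing from β′ to β changes the product by at most 6U². It changes the optimal length by at most 6U², by routing the difference on artificial arcs. Therefore

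$$\beta(\pi^\circ-\pi)\ge \mathrm{OPT}/2-11U^2 .$$

The phase has not ended, so some component C has |β(C)| ≥ P/2 − 2n ≥ P/4. The arcs on its boundary are longer than 1/Y. So OPT ≥ 50U², and (ii) follows. □

An *i-epoch* begins at each path step with j ≤ i, and lasts until the next such step or the end of the phase. A path step is *fresh* if, for every i, its i-epoch began in a class no higher than the present one.

LEMMA 2. At a fresh step, ‖y‖ ≤ N·OPT/(8γ). If X and X′ are the expected numbers of path steps and fresh steps up to a bounded stopping time, then X ≤ D(X′+S).

PROOF. When layer j is built, $\|y_j\|\le\gamma(\mathrm{OPT}+\sum_{i<j}\|y_i\|)$. Afterwards it only loses edges. By induction, ‖y‖ is at most $(1+\gamma)^{J+1}$ times the largest value of OPT at the start of a current epoch. This proves the first statement.

Let Xₐ be the expected number of path steps of class at least a. Such a step is either fresh or lies in an epoch begun in a class at least a+1. A step other than the first of its phase begins an i-epoch with probability pᵢ, whatever its class. The expected length of that epoch is at most $1/p_i\le n_\beta$. So

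$$X_a\le X'+(J+1)(X_{a+1}+S).$$

Since $X_{B+1}=0$, the second statement follows. □

THEOREM 1. Under the hypotheses of this section, one can find in $m^{1+o(1)}$ steps, with high probability, a set F of arcs that are tight at every optimum and such that b sums to zero on each component of (V,F). The vector π\* can be found within the same bound.

PROOF. Let

$$\Phi=\sum_e\big(s_e(\pi^\circ)/\ell_e+\ln\ell_e\big),$$

where a frozen arc keeps the term it had on reaching the threshold. Initially Φ ≤ m(1 + ln 3U), and always Φ ≥ −m ln 2Y.

Selecting an unfrozen arc changes Φ by at most $\pm\eta(s_e(\pi^\circ)-\ell_e)/\ell_e+2\eta^2$, with the sign of the traversal. This includes the rounding. Capping does not raise Φ, since $s_e(\pi^\circ)\le3U$. The quantity $g_e+\pi^\circ_v-\pi^\circ_{v'}$ equals $s_e(\pi^\circ)-\ell_e$ on unfrozen arcs and 0 on frozen ones. So if the real arcs of Z have total gradient g and carry z units from v to v′, then

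$$E[\text{change in }\Phi]\le\frac\eta\omega\big(g+z(\pi^\circ_v-\pi^\circ_{v'})\big)+2\eta^2. \tag{2}$$

For a closed walk accepted by Algorithm 1, this is at most −ηq/γ + 2η² = −2η².

In a path step, Lemma 1(i) gives $g\le z(\pi_{v'}-\pi_v)+q\omega$. We average (2) over f and use that y routes β. This gives the bound

$$-\frac{\eta\,\beta(\pi^\circ-\pi)}{2\gamma\|y\|}+2\eta q .$$

By Lemmas 1 and 2, it is at most 2ηq always, and at most −η/N + 2ηq at a fresh step. So the path steps together contribute at most

$$-\eta X'/N+2\eta qX\le-2\eta qX+S.$$

Up to any bounded stopping time, therefore,

$$E[\Phi]+2\eta^2E[\text{number of steps}]\le m(1+\ln3U)+S.$$

The expected number of steps is thus $m^{1+o(1)}$. An error makes Φ ≥ Y/m − m ln 2Y. By Markov's inequality it has probability $O(U^{-12})$.

Each step changes at most one length, and so drops O(Jγ) edges from the layers. When layer j ≥ 1 is built, d is supported on the ends of the edges dropped in the present (j−1)-epoch. It is computed from the newly dropped edges and the discarded layers. A dropped edge takes part in at most $p_j/p_{j-1}\le r$ builds of layer j in expectation. Layer 0 costs $n_\beta m^{o(1)}$ steps, and after the first time in a phase it is built with probability $1/n_\beta$.

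So the expected work is $m^{1+o(1)}$. We cut a run off at twice this bound and try O(log U) times.

Finally, bπ is constant on the feasible prices that make F tight. These are therefore exactly the optimal prices. Add the reversal of each arc of F, with the opposite cost. Then $-\pi^*_v$ is the distance from v to 0, which Fact 1 computes. □

COROLLARY 1. Let prices φ be given for a general instance of (1). There is a test, taking $m^{1+o(1)}$ steps, that outputs only optimal flows. If φ is optimal, it outputs one with probability at least 9/10.

PROOF. Reject φ if an uncapacitated arc has negative reduced cost. Fix each arc that is not tight at the bound required by complementary slackness. It remains to find a feasible flow on the tight arcs.

Remove their capacities as follows. Replace e = (v,v′) by a new vertex z with demand −uₑ and arcs (z,v) and (z,v′), and add uₑ to $b_v$. Give the resulting arcs independent random costs in {1,…,8m}, and add expensive artificial arcs.

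We use the isolation argument of Gamarnik, Shah and Wei (2012). For each arc, with the other costs fixed, at most one value of its cost admits optimal flows both with and without that arc. So with probability at least 3/4 all optimal flows have the same support. The optimum is then unique, and its support is a forest.

By strict complementarity this forest contains the set F of Theorem 1. Since b sums to zero on each component of F, the flow lies on F, and it is found by removing leaves. Check the flow directly, and repeat the test a constant number of times. □

## 3. Starting from a Spanning Tree

We return to real costs. From now on ‖·‖ is the maximum norm.

A *network* K has vertex set V and demands b, and contains the artificial arcs. Replace each infinite capacity by a number M that exceeds ‖b‖₁ plus the sum of the finite capacities, and put

$$f_K(\pi)=-b\pi+\sum_{e\in K}u_e\max(0,-s_e(\pi)).$$

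This function is convex, submodular and coercive. It therefore has a least minimizer $\pi^K$. If K satisfies A2, a basic optimal flow stays below M, so the minimizers are exactly the optimal prices. In particular $\pi^G=\pi^*$.

The next lemma is a proximity statement of the kind introduced by Tardos (1985).

LEMMA 3. The arcs tight at $\pi^K$ connect V. Changing each cost by at most δ changes $\pi^K$ by at most nδ.

PROOF. Suppose a component of the tight arcs misses vertex 0. Small shifts of its prices change $f_K$ linearly, hence not at all. It could then be lowered, a contradiction.

Let π and π′ be the least minimizers for the two cost vectors, and suppose max(π′−π) > nδ. The sorted entries of π′−π then have a gap larger than δ above 0. Let C be the set of vertices above the gap.

Raise π and lower π′ on C by the same small amount. On each arc crossing the cut, the two reduced costs move toward each other. By convexity the sum of the two objectives does not rise. So the lowered π′ is again a minimizer, a contradiction. The other sign is symmetric. □

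LEMMA 4. Let $2<Q\le n^{O(1)}$. There is a procedure REFINE(K,φ), taking $|K|^{1+o(1)}$ steps, that with high probability returns (φ′,ε) satisfying

$$\|\varphi'-\pi^K\|\le\varepsilon\le\|\varphi-\pi^K\|/Q.$$

PROOF. Put $\sigma_e=s_e(\varphi)$ and $d=\pi^K-\varphi$. If all σₑ vanish, then d = 0 by Lemma 3, and we return (φ,0).

To *test* a number a > 0, clip the σₑ to [−a,a] and round them to multiples of δ = a/(16n²Q). Compute the least minimizer d̃ for these costs by Theorem 1. To do so, remove all capacities as in Corollary 1, with cost 0 on (z,v) and the cost of e on (z,v′), and add expensive artificial arcs. Accept a if ‖d̃‖ ≤ a/4.

On the open ball of radius a/2, clipping changes the objective only by a constant. By convexity, if either of the two least minimizers lies in this ball, they coincide. With Lemma 3 we get two conclusions:

* an accepted a gives ‖d̃−d‖ ≤ nδ;
* every a ≥ 8‖d‖ is accepted.

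The candidates for a are the nonzero numbers 8n|σₑ|. Suppose d ≠ 0. On a spanning tree that is tight at $\pi^K$, the largest |σₑ| lies between ‖d‖/n and 2‖d‖. So some candidate lies between 8‖d‖ and 16n‖d‖.

Binary search finds an accepted candidate that is either the least one or follows a rejected one. It is at most 16n‖d‖. So ε = nδ ≤ ‖d‖/Q, and we return (φ+d̃, ε). In this case ‖d̃‖ > ε.

If d = 0, the same search ends with ‖d̃‖ ≤ ε. On seeing this we return (φ,0). □

The *defect* of an arc is $|s_e(\pi^*)|$. The definition applies to any ordered pair of vertices with a cost. Fix $\mu=n^{O(1)}$ that bounds the length of every list of such pairs used below, and put Π = 10(μ+1).

REMARK 1. Given (φ,ε) with ε > 0, choose θ in {10ε, 20ε, …, Πε} so that no $|s_e(\varphi)|$ on the list is within 4ε of θ. This is possible because each member rules out at most one value. If ‖φ−π\*‖ ≤ 2ε, the members with $|s_e(\varphi)|\le\theta$ are exactly those of defect at most θ. We call θ the *threshold* of (φ,ε). If ε = 0, the threshold is 0.

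ALGORITHM 2. "Reoptimization from a Tree T"

```
Order the arcs, with T first and the others at random; let T' = T;
repeat
  let φ make T' tight, and let (φ,ε) = REFINE(G,φ), with Q = 2nΠ;
  if ε = 0 then return φ;
  let θ be the threshold of (φ,ε);
  let T' be the greedy spanning tree of the arcs of defect at most θ
```

THEOREM 2. Assume A1 and A2, and let T be a spanning tree of which k arcs are not tight at π\*. Then (1) can be solved in $(k+1)m^{1+o(1)}$ expected steps.

PROOF. Let t be the largest defect in T′. The prices of T′ are within nt of π\*. So either the algorithm stops, or the next threshold is less than t.

List the arcs by increasing defect, with the tight arcs of T first. Call an arc *entering* if it belongs to the greedy forest of the part of this list that ends with it. The last arc of T′ on the list is entering, and it is a different arc in each iteration. Except in the final iteration, its defect is positive.

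At most k such arcs belong to T. We count the others by the sampling argument of Karger, Klein and Tarjan (1995); compare Clarkson (1995). Contract the tight arcs of T, which leaves k+1 vertices. Generate the random order by independent uniform priorities in (0,1].

Call an arc outside T *p-open* if its ends are not joined by arcs outside T that precede it on the list and have priority at most p. Being p-open is independent of the arc's own priority. At most k of the p-open arcs have priority at most p. So, in expectation, at most k of them have priority in (p,2p].

An entering arc with priority in (p,2p] is p-open. Sum over p = 1/2, 1/4, …, until p ≤ 1/m. At most one arc is expected to have a smaller priority. This gives O(k log m + 1) expected iterations.

Run the algorithm with a time limit and apply Corollary 1 to its answer. Double the limit after each failure. Once the limit is a large constant times the bound, each attempt succeeds with probability at least 2/3. □

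If π\* is the only optimal price vector, every optimal basis is tight at π\*. Any sequence of pivots from T must then remove all k arcs. So Algorithm 2 spends only $m^{1+o(1)}$ steps for each pivot of the best possible rule, on each such instance.

## 4. Guessing Price Differences

A *chart* Γ is an undirected multigraph. Its nodes, called *copies*, are labelled with vertices of V. Its edges, called *links*, have an orientation and a cost, and hence a defect.

Each component has one *anchor*. The anchor is joined to every other copy of the component by exactly one link, called a *spoke*. Let ν bound the number of copies. Let Γ[t] consist of all copies and the links of defect at most t.

Order the copies, with the anchors first and the others at random. Fix R = Θ(log n). For 0 ≤ ρ ≤ R, the *ρ-center* of a copy p in Γ[t] is the first copy within ρ links of p. These are the least-element lists of Cohen (1997).

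With high probability, a fixed nested family of sets has O(log n) different first elements. We may therefore assume that p has at most R/3 different centers as ρ varies with t fixed. We may assume the same as t varies with ρ fixed.

To *draw references* in Γ[θ], do the following for each copy p and each of its centers x. Choose a uniformly random shortest path from x to p, and record its signed cost o(x,p). The reference is *broken at t* if this path is not in Γ[t]. If it is not broken at t, then

$$|\pi^*_p-\pi^*_x-o(x,p)|\le Rt. \tag{3}$$

LEMMA 5. References can be drawn in $|\Gamma|\log^{O(1)}n$ steps. The two ends of each link of Γ[θ] have a common center. There is a nondecreasing right-continuous step function Ψ, fixed by Γ and the order, with these properties:

(i) for t ≤ θ, the expected number of references broken at t is at most Ψ(θ) − Ψ(t);

(ii) Ψ(∞) − Ψ(t) is at most $\Lambda=\log^{O(1)}n$ times the number of spokes of defect greater than t.

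PROOF. The ρ-center of p is the first of the (ρ−1)-centers of p and its neighbors. Let x be a center of p at distance d ≥ 1. Then x is the (d−1)-center of the last-but-one copy on every shortest path from x to p.

So the shortest paths can be counted in order of increasing d. Choose the last link in proportion to these counts, and extend the path already chosen for its other end. Each resulting path is uniform. Independence between the paths is not needed.

For some ρ ≤ R−2, the ρ-center and the (ρ+2)-center of p agree. The ball of radius ρ+1 about a neighbor of p lies between these two balls. It therefore has the same center.

Fix p and ρ. In Γ[t], let x be the ρ-center, d its distance from p, and $N_t\le\mu^R$ the number of shortest paths. As t grows, the pair (x,d) changes at most R² times and never returns to an earlier value. While it is constant, $N_t$ does not decrease. Put

$$\Psi_{p,\rho}(t)=\ln N_t+(1+R\ln\mu)\,(\text{number of changes up to }t),$$

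and let Ψ be the sum over p and ρ.

If the pair is the same at t and θ, the reference is broken with probability $1-N_t/N_\theta\le\ln(N_\theta/N_t)$. Otherwise $\Psi_{p,\rho}(\theta)-\Psi_{p,\rho}(t)\ge1$. This proves (i).

Suppose the spoke of p has defect at most t, and ρ ≥ 1. From t on, the center is the anchor and the spoke is the only shortest path. So the term is constant from t on. The terms for anchors and for ρ = 0 are constant throughout. Every other term has polylogarithmic range, which proves (ii). □

## 5. Starting from Prices in an Uncapacitated Network

In this section all capacities are infinite.

A *stage* consists of a network K and a chart Γ. The network has the artificial arcs and some *ordinary* arcs. The ordinary arcs are the links of Γ other than spokes. Stages have depths i = 0,…,L, where $L=\lceil\sqrt{\log_2 n}\,\rceil$. We may assume $2^L\le n$.

A stage of depth i is *λ-faithful* if the following two conditions hold.

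F1. Each ordinary arc has $s_e(\pi^*)\ge-\lambda$.

F2. For each arc e = (v,v′) of G that is tight at π\*, there is a directed walk from v to v′ with at most $2^i$ ordinary arcs and cost at most cₑ.

LEMMA 6. In a λ-faithful stage, the arcs on the walks of F2 have defect at most nλ and connect V. Moreover $\|\pi^K-\pi^*\|\le2n^2\lambda$.

PROOF. On such a walk the reduced costs sum to at most 0, and each is at least −λ. This bounds the defects. Connectivity follows from Lemma 3.

We change K in three steps.

1. Raise all ordinary costs by λ. Now π\* is feasible.
2. Add the arcs of G that are tight at π\*, with their costs raised by nλ. By F2 this does not change the feasible prices.
3. Lower the added arcs to their true costs.

In the resulting network π\* is feasible, and all feasible prices near π\* are feasible for G. By convexity π\* is its least minimizer. Apply Lemma 3 to steps 1 and 3. □

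### Thinning a Stage

Suppose references have been drawn in Γ[θ], and let h ≥ 1 be an integer. We build a stage (K′,Γ′), one level deeper, as follows.

STEP 1. For each center x, form a component of Γ′. It has a new copy of every p of which x is a center; this includes x itself. It also has a new anchor, labelled like x. The spoke to p has cost o(x,p).

STEP 2. Place each ordinary arc of Γ[θ] in one component that contains both its ends. Discard the other ordinary arcs. Among arcs with the same tail copy and head copy, keep only a cheapest one.

STEP 3. For an arc e = (p,p′) in the component of x, put $\sigma_e=c_e+o(x,p)-o(x,p')$. Let τ be the (3νh+1)-th largest |σₑ|, or 0 if there are too few arcs. Call e *flat* if |σₑ| ≤ τ.

STEP 4. A copy with at least h outgoing flat arcs is a *sender*. One with at least h incoming flat arcs is a *receiver*. Give each sender p an ordinary arc (p,x) of cost −o(x,p) − τ. Give each receiver p an ordinary arc (x,p) of cost o(x,p) − τ. Delete every flat arc that goes from a sender to a receiver.

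The new stage has at most ν′ = (R+2)ν copies. It has at most 3νh + 2ν′h + 2ν′ ≤ 7ν′h ordinary arcs.

LEMMA 7. Let the stage be λ-faithful, and let θ ≥ nλ and t ≤ θ. Suppose that fewer than h references are broken at t, and that at most νh ordinary arcs have defect in (t,θ]. Put λ′ = λ + 7Rt. Then the new stage is λ′-faithful, and fewer than h of its spokes have defect above λ′.

PROOF. The claim on spokes follows from (3).

After Step 2, each copy meets at most 2ν ordinary arcs. So at most 3νh arcs have a broken end or a defect above t. By (3), the others have |σₑ| ≤ 3Rt. Hence τ ≤ 3Rt.

Write $\xi_p=\pi^*_p-\pi^*_x-o(x,p)$. A sender p has a flat arc e to some p′ whose reference is not broken. Since

$$-\lambda\le s_e(\pi^*)=\sigma_e+\xi_p-\xi_{p'},$$

we have $\xi_p\ge-\lambda-\tau-Rt$. The new arc (p,x) has reduced cost $\xi_p-\tau\ge-\lambda'$. Receivers are symmetric. This proves F1.

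By Lemma 6, the walks of F2 lie in Γ[θ]. An arc (p,p′) deleted in Step 4 can be replaced by (p,x) and (x,p′). These have total cost $c_e-\sigma_e-2\tau\le c_e$. Each walk therefore at most doubles in length, which proves F2. □

### The Recursion

Choose an integer r ≥ 1 with $r^L\ge\kappa+m/n$, and put

$$h_i=r^{L-i},\qquad W=4n^2\Pi,\qquad Q=40\Pi WR.$$

Each call runs for I = Θ(Λr log n) rounds.

ALGORITHM 3. "SOLVE(K, Γ, i, φ)"

```
Order the copies of Γ;
let (φ,ε) = REFINE(K,φ), with threshold θ;
repeat I times
  if θ = 0 then return φ;
  draw references in Γ[θ], identified as in Remark 1;
  if i < L then thin the stage with h = h_i,
                and let φ' = SOLVE(K', Γ', i+1, φ)
  else let φ' make tight a spanning tree of V formed from
                the pairs (x,p) with costs o(x,p);
  let (φ',ε') = REFINE(K,φ'), with threshold θ';
  if θ' < θ then let (φ,ε,θ) = (φ',ε',θ');
return φ
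```

A round may be impossible to complete because Γ[θ] was misidentified. Such a round is skipped.

LEMMA 8. Suppose a stage of depth i is λ-faithful, has at most 7νrhᵢ ordinary arcs, and has at most rhᵢ spokes of defect above λ. Then with high probability SOLVE returns prices within Wλ of π\*.

PROOF. We use induction from i = L upward through the recursion. Write h = hᵢ. Let Ψ⁺(t) be Ψ(t) plus 1/ν times the number of ordinary arcs of defect at most t. By Lemma 5(ii),

$$\Psi^+(\infty)-\Psi^+(\lambda)\le(\Lambda+7)rh. \tag{4}$$

Call a round *live* if it begins with θ > 2n²Πλ. The threshold never rises. Once it is at most 2n²Πλ, Lemma 6 gives

$$\|\varphi-\pi^*\|\le\theta+2n^2\lambda\le W\lambda$$

for the rest of the call. So it suffices to show that not all rounds are live.

In a live round ε ≥ θ/Π > 2n²λ, and hence ‖φ−π\*‖ ≤ 2ε. So Γ[θ] is identified correctly.

Let t ≥ 0 be least with Ψ⁺(θ) − Ψ⁺(t) ≤ h/2. At most νh ordinary arcs have defect in (t,θ]. By Lemma 5(i) and Markov's inequality, with probability at least 1/2 fewer than h references are broken at t. This holds whatever happened in earlier rounds. Call the round *successful* in that case.

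In a successful round, the vector passed to REFINE is within W(λ+7Rt) of π\*.

* If i < L, this follows from Lemma 7 and induction.
* If i = L, then h = 1 and no reference is broken. By Lemmas 5 and 6 the references connect V. By (3) the error is at most nRt.

Lemmas 4 and 6 now give

$$\theta'\le\frac\Pi Q\big(W(\lambda+7Rt)+2n^2\lambda\big)\le\frac{\lambda+t}4 .$$

If t ≤ λ, the next round is not live. If t > λ, then θ′ < t, and Ψ⁺ at the threshold falls by more than h/2. By (4), there are at most 2(Λ+7)r + 1 successful live rounds. A Chernoff bound shows that, with high probability, the I rounds are not all live.

The whole recursion makes polynomially many calls, so a union bound covers all their failure events. □

THEOREM 3. Assume A1 and A2, and let all capacities be infinite. Given prices φ that differ from π\* at κ vertices, problem (1) can be solved in $(m+n\kappa)^{1+o(1)}$ expected steps.

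PROOF. In the stage of depth 0, the ordinary arcs are all the arcs of G. The chart has one copy of each vertex, and an anchor labelled 0 whose spoke to v has cost $\varphi_v$. This stage is 0-faithful, and exactly κ of its spokes have positive defect. By Lemma 8 with λ = 0, SOLVE returns π\* with high probability.

Take r as small as allowed. Then $r=n^{o(1)}$ and $r^L\le2^L(\kappa+m/n)$.

At depth i there are at most $I^{i+1}$ rounds. Each works on a stage with at most $(n+1)(R+2)^i$ copies and $O(n(R+2)^irh_i)$ arcs. The total size handled at depth i is therefore at most

$$n\,r^{L+2}(\log n)^{O(L)}=(m+n\kappa)\,n^{o(1)}.$$

Apart from its recursive call, each round takes time almost linear in its size. Summing over the L+1 depths gives the bound.

Since κ is unknown, try the values 1, 2, 4, …, up to n, and then keep trying n. Apply Corollary 1 after each attempt. Every attempt with a guess of at least κ yields an optimal flow with probability at least 2/3. □

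COROLLARY 2. Under A1 and A2, problem (1) can be solved in $nm^{1+o(1)}$ expected steps. Without capacities it can be solved in $(m+n^2)^{1+o(1)}$ expected steps.

PROOF. Apply Theorems 2 and 3 to an arbitrary start. □
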